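# Donut Regression Discontinuity Designs with Noise and Unbounded Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A donut regression discontinuity (RD) design discards the observations near the cutoff and trusts all others. This paper studies what can be learned when no region is free of sorting. Outcomes are bounded, and the running variable contains exogenous Gaussian noise before units act on it. Units may then sort precisely and on their potential outcomes, subject only to a tail bound on how far from the cutoff sorting reaches. The effect at the cutoff is point identified if this bound decays faster than every translate of the noise density. Identification fails if the bound dominates one translate. Given the noise level and any tail bound, we construct a confidence interval that is valid in finite samples and has minimax length up to logarithmic factors. For Gaussian tail bounds with a scale below the noise standard deviation, the optimal rate is polynomial in the sample size. We also give matching bounds on the worst-case identified set for test scores with conditionally independent items and a common donut, without assuming normality.

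## 1. Introduction

Regression discontinuity designs compare units on the two sides of a threshold. Their usual justification is that units control the running variable only imprecisely (Lee, 2008). When sorting or heaping casts doubt on this, researchers often drop the observations within some distance $d$ of the cutoff (Barreca et al., 2011). Noack and Rothe (2023) develop the theory of such donut designs under a bound on the curvature of the regression function. They assume that the data outside the donut are unaffected, show that a donut of fixed size leaves the effect only partially identified, and leave open how $d$ should be chosen.

In many applications there may be no correct value of $d$. Consider an exam whose graders lift some failing students to the passing mark, as in Diamond and Persson (2016) and Dee et al. (2019). Most lifts are small, a few are large, and graders can choose whom to help. Every donut then leaves some selected observations in the sample. Yet the score that the graders started from was partly a matter of luck. This paper asks how far sorting can reach before that randomness stops being useful.

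We give each unit its own donut size and assume only that the share of units whose size is at least $r$ is at most $\rho(r)$. Outcomes are bounded. Before sorting, the running variable contains exogenous Gaussian noise with standard deviation $\sigma$, and its density at the cutoff is bounded away from zero. We obtain four results.

First, identification has a sharp threshold. The effect is point identified if $\rho$ decays faster than every translate of the noise density, even though sorting may occur at every distance from the cutoff. If $\rho$ dominates one translate, there are observationally equivalent populations with different effects. For exponential tails we find the exact exponent of the worst-case width of the identified set as their scale shrinks.

Second, given $\sigma$ and any $\rho$, we construct an estimator and a finite-sample confidence interval that are minimax up to logarithmic factors. The minimax rate is the value of an extremal problem for subharmonic functions.

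Third, for $\rho(r)=\exp(-r^2/(2s^2))$ with $s<\sigma$, the rate is a power of the sample size $n$, and the power tends to $-1/2$ as $s/\sigma\to0$. If the tail bound is summarized by a single donut size and the share of affected units outside it, a polynomial rate is possible only for $s<2\sigma/\pi$.

Finally, we treat discrete test scores with a common donut, assuming conditionally independent items in place of Gaussian noise. The worst-case width of the identified set is governed by a Poisson probability. The critical donut size is the error *variance* of the score.

The closest work besides Noack and Rothe (2023) is Eckles et al. (2020). They introduced noise in the running variable as a basis for RD inference, using optimized weights that balance latent types. We borrow that idea. In their model the recorded running variable follows the noise law, which excludes sorting after the noise is realized. Gerard et al. (2020), Ishihara and Sawada (2020) and Rosenman et al. (2019) allow one-sided manipulation and obtain bounds, and Dowd (2021) obtains bounds for donuts from derivative restrictions. Our positive results do not restrict the direction of sorting.

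Several tools also come from earlier work. The identification proof adapts the argument behind the uncertainty principle of Hardy (1933), one-sided versions of which appear in Nazarov (1993). The duality between linear estimators and two-point lower bounds follows Donoho (1994), Armstrong and Kolesár (2018) and Polyanskiy and Wu (2019), the last of whom also combine it with complex analysis. Batenkov et al. (2019) use potential theory to study deterministic extrapolation of entire functions.

Section 2 introduces the model and Section 3 studies identification. Section 4 covers estimation and inference, and Section 5 evaluates the rates. Section 6 treats test scores, and Section 7 concludes. Proofs are in the Appendix.

## 2. Setup

**2.1. Natural and Observed Data.** A unit has potential outcomes $Y(0),Y(1)\in[0,1]$ and a natural running variable $X^*$. The cutoff is zero. Without sorting we would observe $X^*$ and $Y^*=Y(\mathbf 1\{X^*\ge0\})$. Instead we observe $n$ independent copies of a pair $(X,Y)\in\mathbb R\times[0,1]$. As in the causal setup of Noack and Rothe (2023, Example 1), the target is
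$$\tau^*=m_1-m_0,\qquad m_t=\mathbb E(Y(t)\mid X^*=0).$$

**2.2. Noise.** From here until Section 6, the running variable is measured in units of $\sigma$. We write $\phi$ for the standard normal density and fix a constant $\underline f\in(0,1/4]$.

**Assumption 1 (Noise).** *For all $\xi\in\mathbb R$,*
$$\big|\mathbb E\big(e^{i\xi X^*}\mid Y(0),Y(1)\big)\big|\le e^{-\xi^2/2}.$$
*The continuous density $f^*$ of $X^*$ satisfies $f^*(0)\ge\underline f$.*

The inequality holds if $X^*=U+Z$, where $Z\sim N(0,1)$ is independent of $(U,Y(0),Y(1))$. The latent type $U$ can have any distribution and any relation to the outcomes. Since $U$ can absorb additional noise, $\sigma$ need only be a lower bound on the size of the Gaussian component.

Let $S$ be a real function of the potential outcomes with $|S|\le1$. Under Assumption 1, the signed measure $\mathbb E(S\,\mathbf 1\{X^*\in dx\})$ has the continuous density
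$$g_S(x)=\frac1{2\pi}\int e^{-i\xi x}\,\mathbb E(Se^{i\xi X^*})\,d\xi. \tag{2.1}$$
We define $m_t=g_{Y(t)}(0)/f^*(0)$.

**2.3. Sorting.** Call a unit *affected* if $(X,Y)\ne(X^*,Y^*)$. Its own donut size is $D=\max\{|X|,|X^*|\}$. For unaffected units set $D=-\infty$. Let $\rho:[0,\infty)\to[0,1]$ be nonincreasing.

**Assumption 2 (Reach).** *For all $r\ge0$, $P(D\ge r)\le\rho(r)$.*

Sorting may depend on the realized noise and on the potential outcomes. It may go in both directions, create heaps, and change outcomes directly. A common donut of size $d$ is the case $\rho(r)=\mathbf 1\{r<d\}$.

Let $\mathcal P(\rho)$ be the class of distributions that satisfy Assumptions 1 and 2. Our negative results hold in the much smaller class $\mathcal P_0(\rho)$, which describes the exam example. In this class $X^*=U+Z$ as above, outcomes are binary, and every affected unit has $X^*<0$, $X=0$ and $Y=Y(1)$.

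## 3. Identification

Two distributions are *observationally equivalent* if they give $(X,Y)$ the same law. With a common donut, identification follows by analytic continuation of (2.1) from the unaffected region. If $\rho$ is positive everywhere, there is no such region. The following theorem covers both cases.

**Theorem 1.**

*(a) Suppose that $\rho(r)/\phi(r+a)\to0$ as $r\to\infty$ for every $a\in\mathbb R$. Then observationally equivalent distributions in $\mathcal P(\rho)$ have the same law of $(X^*,Y(0))$ and the same law of $(X^*,Y(1))$. In particular, $\tau^*$ is point identified.*

*(b) Suppose that $\liminf_{r\to\infty}\rho(r)/\phi(r+a)>0$ for some $a\in\mathbb R$. Then $\mathcal P_0(\rho)$ contains observationally equivalent distributions with different values of $\tau^*$.*

One of the two cases applies whenever $r^{-1}\log\rho(r)+r/2$ has a limit in $[-\infty,\infty]$.

The threshold has a simple meaning. A type that moves to the cutoff whenever it falls short must cover distances whose tail is a shifted Gaussian tail. Case (b) leaves room for such a type, and its untreated outcome is never observed. Part (a) shows that, for regular tail bounds, the possibility of such a type is the only obstacle to identification.

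**Remark 1 (Effect on Units That Sort).** Suppose that a positive share of units is affected, that all of them cross the cutoff from below, and that $Y=Y(\mathbf 1\{X\ge0\})$. In case (a), their average treatment effect is also identified, as it equals
$$\frac{\mathbb E Y-\mathbb E Y^*}{P(X\ge0)-P(X^*\ge0)}.$$

The identified set can be very small even in case (b). Let $\Delta(\rho)$ be the supremum of $|\tau^*-\tilde\tau^*|$ over observationally equivalent pairs in $\mathcal P(\rho)$.

**Theorem 2.** *Let $\rho(r)=e^{-\beta r}$. As $\beta\to\infty$,*
$$\log\Delta(\rho)=-\frac{\beta^2}{9\sqrt3}+O(\log\beta).$$
*The same holds with $\mathcal P_0(\rho)$ in place of $\mathcal P(\rho)$.*

In the original units, $\beta$ is the ratio of $\sigma$ to the scale of the exponential tail.

## 4. Point Estimation and Confidence Intervals

Let $\rho_n=\max\{\rho,n^{-1/2}\}$. A *weight function* is a bounded, measurable, compactly supported $w:[0,\infty)\to\mathbb R$ that vanishes wherever $\rho=1$. With $\hat w(\xi)=\int_0^\infty w(x)e^{-i\xi x}dx$, define
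$$\bar b(w)=\frac1{2\pi}\int|\hat w(\xi)-1|\,e^{-\xi^2/2}d\xi,\qquad \eta(w)=\max\Big\{\bar b(w),\ \sup_{x\ge0}\rho_n(x)|w(x)|\Big\}.$$
The first term bounds the bias without sorting, because (2.1) gives
$$\Big|\int_0^\infty w(x)g_S(x)\,dx-g_S(0)\Big|\le\bar b(w). \tag{4.1}$$
The second term limits the weight of an observation according to how much sorting can reach it. This replaces the edge of the donut with a gradual transition.

Choose $w$ with $\eta(w)\le2\inf\eta$. Minimizing $\eta$ is a convex problem that does not involve the data. The infimum is positive, since (4.1) with $g_S=\phi$ gives $\phi(0)\le(1+\sqrt n)\eta(w)$. Put
$$W_i^+=w(|X_i|)\mathbf 1\{X_i\ge0\},\qquad W_i^-=w(|X_i|)\mathbf 1\{X_i<0\},\qquad \hat f_\pm=\frac1n\sum_iW_i^\pm.$$
The estimator $\hat\tau$ is
$$\frac{\sum_iW_i^+Y_i}{\sum_iW_i^+}-\frac{\sum_iW_i^-Y_i}{\sum_iW_i^-},$$
truncated to $[-1,1]$. The confidence interval is
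$$C_n=\Big[\hat\tau\pm B_n\big(|\hat f_+|^{-1}+|\hat f_-|^{-1}\big)\Big]\cap[-1,1],\qquad B_n=\eta(w)\Big(3+\log n+\sqrt{2\log(4/\alpha)}\Big).$$
If a denominator is zero, set $\hat\tau=0$ and $C_n=[-1,1]$.

To describe the optimal rate, call a subharmonic function $v$ on $\mathbb C$ *admissible* for a positive tail bound $\rho$ if
$$v(x+iy)\le y^2/2\ \text{ for all }x,y,\qquad v(x)\le\log\rho(x)\ \text{ for all }x\ge0.$$
Define
$$\Lambda(\rho)=\sup\{e^{v(0)}:v\text{ is admissible for }\rho\}.$$
One can think of $v$ as the log modulus of the difference between two candidates for (2.1). Noise imposes the first constraint. The second, applied to $\rho_n$, says that sorting or sampling error can hide the difference on the side where it would be observed.

**Theorem 3.** *Let $\alpha\in(0,1/2)$. There are constants $c,C>0$, depending only on $\alpha$ and $\underline f$, such that the following holds for every $n\ge3$ and every nonincreasing $\rho:[0,\infty)\to[0,1]$.*

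*(a) For every distribution in $\mathcal P(\rho)$,*
$$P(\tau^*\in C_n)\ge1-\alpha,\qquad \mathbb E|\hat\tau-\tau^*|+\mathbb E\,\mathrm{length}(C_n)\le C\,\Lambda(\rho_n)(\log n)^3.$$

*(b) Every estimator has worst-case mean absolute error over $\mathcal P_0(\rho)$ of at least*
$$c\,\Lambda(\rho_n)(\log n)^{-12}.$$
*The same bound applies to the worst-case expected length of every interval with coverage at least $1-\alpha$ on $\mathcal P_0(\rho)$.*

The constants do not depend on $\rho$, so the tail bound may change with $n$. Small and large donuts need no separate treatment. The theorem also shows that knowing the exact noise law, the direction of sorting and its destination improves the minimax rate by at most a logarithmic factor.

## 5. Rates of Convergence

**5.1. Gaussian Tails.** The next theorem shows that the effect can be estimated at a polynomial rate for every Gaussian tail bound under which it is identified.

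**Theorem 4.** *Let $\rho(r)=\exp(-r^2/(2s^2))$. If $s\ge1$, then $\tau^*$ is not point identified. If $0<s<1$, there is a number $\kappa(s)>0$ such that $\Lambda(\rho_n)=n^{-\kappa(s)}$ for all $n\ge3$. It satisfies*
$$\frac12-\sqrt{\frac{8s}{3\pi}}\ \le\ \kappa(s)\ \le\ \frac{(1-s)^2}{2}.$$

By Theorem 3, the minimax error and interval length are $n^{-\kappa(s)}$ up to logarithmic factors. The exponent tends to $1/2$ as $s\downarrow0$ and to zero as $s\uparrow1$. It equals $-\log\Lambda(\max\{\rho,e^{-1/2}\})$, for which we do not have a closed form.

**5.2. Comparison with a Common Donut.** As a benchmark, we solve the extremal problem when $\rho$ has a single step. Define
$$\Psi(p)=\frac2\pi\int_0^1t\arctan(p/t)\,dt,\qquad \kappa_0(\delta)=\sup_{p\ge0}\{\Psi(p)-\delta p\}.$$

**Proposition 1.** *Let $d\ge0$ and $H>0$. Suppose that $\rho(r)=1$ for $r<d$ and $\rho(r)=e^{-H^2/2}$ for $r\ge d$. Then*
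$$\Lambda(\rho)=\exp\{-H^2\kappa_0(d/H)\}.$$
*The function $\kappa_0$ is nonincreasing, and it is positive exactly on $[0,2/\pi)$. It satisfies $\kappa_0(\delta)\ge1/2-\sqrt{8\delta/(3\pi)}$, with equality up to $O(\delta^{3/2})$ as $\delta\downarrow0$.*

Suppose that an analyst facing the tail bound of Theorem 4 picks a donut size $d>0$ and uses only the fact that at most a share $\rho(d)$ of units is affected outside it. Theorem 3 and Proposition 1 then apply with $H=\min\{d/s,\sqrt{\log n}\}$. Since $d/H\ge s$, the best rate over all $d$ is $n^{-\kappa_0(s)}$ up to logarithmic factors, attained at $d=s\sqrt{\log n}$. For
$$2/\pi\le s<1,$$
no choice of $d$ lets this analyst guarantee a polynomial rate, whereas the procedure of Section 4 attains one.

**Remark 2 (Large Donuts).** For a fixed common donut with $d>0$, take $H^2=\log n$. The minimax rate is
$$n^{-1/2}\exp\Big\{\sqrt{8d/(3\pi)}\,(\log n)^{3/4}+O\big((\log n)^{1/4}\big)\Big\}.$$
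This is $n^{-1/2+o(1)}$, although the $o(1)$ term vanishes slowly. Under a curvature bound alone, consistent estimation is impossible in this design (Noack and Rothe, 2023, Remark 2).

## 6. Discrete Test Scores

Test scores are not Gaussian, but their construction from many items supplies noise of a similar kind. In this section the running variable is measured in points.

**Assumption 3 (Independent Items).** *For some integers $J$ and $c_0$, $X^*=\sum_{j=1}^JI_j-c_0$. Given a latent type and the potential outcomes, the $I_j$ are independent Bernoulli variables whose variances sum to at least $\lambda>0$. Moreover, $P(X^*=0)\ge q>0$.*

The success probabilities are unknown and may differ arbitrarily across items and types. Consider a common donut of integer size $d\ge1$, so that $D<d$. Let $\Delta_{\rm test}$ be the supremum of $|\tau^*-\tilde\tau^*|$ over all $J$ and $c_0$ and all observationally equivalent pairs that satisfy this restriction and Assumption 3. Write $\pi_j=e^{-\lambda}\lambda^j/j!$.

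**Theorem 5.** *Suppose that $q\le\pi_{\lfloor\lambda\rfloor}/2$. If $d\le\lambda$, then*
$$\frac12\min\Big\{1,\frac{\pi_{d-1}}q\Big\}\ \le\ \Delta_{\rm test}\ \le\ \frac{4\,\pi_{d-1}}{q\sqrt{1-(d-1)^2/\lambda^2}}.$$
*If $d>\lambda$, then $\Delta_{\rm test}\ge1$.*

Since also $\Delta_{\rm test}\le2$, the theorem determines $\Delta_{\rm test}$ up to a constant factor when $d/\lambda$ is bounded away from one. The upper bound holds for every test length, while the lower bounds use long tests.

For example, take an error standard deviation of at least four points, so that $\lambda=16$, together with $q=0.02$ and $d=3$. The identified set then has width below $0.003$, whatever happens at the five scores inside the donut.

This is a statement about identification, and the weights that attain it are large. For finite samples, the coverage proof for $C_n$ applies unchanged if we set $\hat w(\xi)=\sum_xw(x)e^{-i\xi x}$ and
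$$\bar b(w)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat w(\xi)-1|\,e^{-\lambda(1-\cos\xi)}d\xi.$$

## 7. Conclusions

With bounded outcomes and Gaussian noise in the natural running variable, a donut analysis does not need a region that is free of sorting. Identification depends on how the reach of sorting compares with the noise, and one extremal problem gives the minimax rate for every tail bound up to logarithmic factors. The noise assumption is much stronger than a curvature bound, and inference requires the analyst to supply $\sigma$ and $\rho$. Our intervals use conservative constants, and we have not studied their numerical performance. Closing the logarithmic gap and finding $\kappa(s)$ explicitly remain open.

## Appendix A. Proofs of Main Results

**A.1. Additional Notation.** We write $z=x+iy$. The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$ and $\underline f$. We use the standard maximum and Phragmén–Lindelöf principles (Ransford, 1995).

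Let $\mathcal E$ be the class of entire functions that are real on $\mathbb R$ and satisfy $|g(z)|\le\phi(0)e^{y^2/2}$. If $b$ is complex valued and $|b|\le1$, then
$$x\mapsto\operatorname{Re}\frac1{2\pi}\int e^{-i\xi x}b(\xi)e^{-\xi^2/2}d\xi \tag{A.1}$$
extends to a member of $\mathcal E$. To see this, replace $b(\xi)$ by $\{b(\xi)+\overline{b(-\xi)}\}/2$ and use $(2\pi)^{-1}\int e^{\xi y-\xi^2/2}d\xi=\phi(0)e^{y^2/2}$. In particular, $g_S\in\mathcal E$.

### A.2. Auxiliary Results

**Lemma A.1.** *Take two observationally equivalent distributions in $\mathcal P(\rho)$, and let $S=h(Y(1))$ for a measurable $h$ with $|h|\le1$. Then $g=(g_S-\tilde g_S)/4$ belongs to $\mathcal E$, and $\int_r^\infty|g|\le\rho(r)$ for all $r\ge0$. For $S=h(Y(0))$, the same holds for $x\mapsto g(-x)$.*

*Proof.* The variable $\operatorname{sign}(g(X))\mathbf 1\{X>r\}h(Y)$ has the same mean under both distributions. Replacing $(X,Y)$ by $(X^*,Y^*)$ changes it only on $\{D\ge r\}$, and so changes each mean by at most $2\rho(r)$. After the replacement the means differ by $4\int_r^\infty|g|$. The other side is symmetric. ∎

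**Lemma A.2.** *If $g\in\mathcal E$, $\delta\in(0,1]$ and $\int_x^{x+1}|g|\le\delta$, then $|g(x)|\le C\delta\log^2(e/\delta)$.*

*Proof.* Let $Q$ be the Taylor polynomial of $g$ at $x$ of degree $k=\lceil\log_2(1/\delta)\rceil$. Since $|g|\le3$ on the circle of radius 2 around $x$, Cauchy's estimates give $|g-Q|\le3\cdot2^{-k}\le3\delta$ on $[x,x+1]$. Expand $Q$ in the Legendre polynomials of this interval, which are bounded by one. This gives
$$|g(x)|=|Q(x)|\le\sum_{j=0}^k(2j+1)\int_x^{x+1}|Q|\le4(k+1)^2\delta.\qquad∎$$

The next lemma shows how sorting hides a perturbation.

**Lemma A.3.** *Let $\nu\in L^1(\mathbb R)$ be real with $0<\|\nu\|_1\le1$, and put $g=\phi*\nu$. Let $I\subset(0,\infty)$ be a Borel set with $\int_{I\cap[r,\infty)}|g|\le\rho(r)$ for all $r\ge0$. For each $\gamma\in(0,1/12]$ there are $P_+,P_-\in\mathcal P_0(\rho)$ whose effects differ by at least $\gamma|g(0)|$, and whose laws of $(X,Y)$ have $\chi^2$-divergence at most*
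$$C\gamma^2\int_{(0,\infty)\setminus I}(1+x^2)g(x)^2dx.$$

*Proof.* Let $U$ equal zero with probability $2/3$, be standard Cauchy with probability $1/6$, and have density $|\nu(-u)|/\|\nu\|_1$ with probability $1/6$. Put $X^*=U+Z$. Then $1/4\le f^*(0)\le1$ and $f^*(x)\ge c/(1+x^2)$.

Let $t$ be the density of the signed measure $\gamma\nu(-u)du$ with respect to the law of $U$, so that $|t|\le1/2$. Under $P_\pm$, let $Y(1)=0$, and let $Y(0)$ be Bernoulli with mean $(1\pm t(U))/2$ given $(U,Z)$.

Write $k(x)=\gamma g(-x)$, and note that $|k|\le f^*/2$. The joint density of $(X^*,Y(0))$ is $(f^*\pm k)/2$ at outcome one and $(f^*\mp k)/2$ at outcome zero. The effects therefore differ by $|k(0)|/f^*(0)\ge\gamma|g(0)|$.

Consider a unit with $X^*=x$ and $-x\in I$. If it has the more frequent value of $Y(0)$ at $x$, move it to zero with probability $2|k(x)|/(f^*(x)+|k(x)|)$. Move no one else. The movers' natural positions have density $|k|$ on $-I$, so Assumption 2 holds.

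Under both distributions, each outcome now has observed density $(f^*-|k|)/2$ on $-I$. The atoms at zero and the laws on $(0,\infty)$ also agree. At the remaining negative $x$, the two densities of each outcome differ by $|k|$ and are at least $f^*/4$. The divergence is thus at most $8\int k^2/f^*$ over these points. ∎

The last lemma turns an admissible function into a signed Gaussian mixture. It uses the one-dimensional case of Hörmander (1990, Theorem 4.4.2): if $\varphi$ is subharmonic on $\mathbb C$ and $\int|a|^2e^{-2\varphi}<\infty$, then $\partial h/\partial\bar z=a$ has a solution with
$$\int|h|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int|a|^2e^{-2\varphi}. \tag{A.2}$$

**Lemma A.4.** *For $n\ge3$ there is a real $\nu$ with $\|\nu\|_1\le1$ such that $g=\phi*\nu$ satisfies*
$$g(0)\ge c\,\Lambda(\rho_n)(\log n)^{-12},\qquad |g(x)|\le\rho_n(x)/(1+x)^2\quad\text{for }x\ge0.$$

*Proof.* Put $\ell=\log n$ and $\epsilon=1/(8\ell^2)$. Take $v$ admissible for $\rho_n$ with $e^{v(0)}\ge\Lambda(\rho_n)/2$. Since $\max\{v,-\ell/2\}$ is also admissible, we may assume that $v\ge-\ell/2$.

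*Step 1: the constraint extends slightly off the axis.* Fix $r\ge0$. On the closed unit disc around $r$ we have $v\le1/2\le\log\rho_n(r)+\ell$. On $[r,r+1]$ we have $v\le\log\rho_n(r)$, because $\rho_n$ is nonincreasing. In the disc slit along this segment, the harmonic measure of the circle is $(4/\pi)\operatorname{Re}\arctan\sqrt{r-z}$. This is at most $2|z-r|^{1/2}$ when $|z-r|\le1/4$. The maximum principle gives
$$v(z)\le\log\rho_n(r)+1\qquad\text{for }|z-r|\le2\epsilon.$$

*Step 2: smoothing.* Let $u$ be the convolution of $v$ with a fixed smooth radial probability density, rescaled to the disc of radius $\epsilon$. Then $u$ is smooth and subharmonic, and $v\le u\le(y^2+\epsilon^2)/2$. Since $|v|\le\ell$ on the unit disc, $|\nabla u|\le C\ell/\epsilon\le C\epsilon^{-2}$ for $|z|\le1/2$.

Put $\varphi=(1-2\epsilon)u$. Using $v(0)\le0$ and $\log\rho_n\ge-\ell/2$, we obtain
$$\begin{aligned}
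\varphi(z)&\ge v(0)-C&&\text{for }|z|\le2\epsilon^2,\\
\varphi(z)&\le(1-2\epsilon)y^2/2+1&&\text{for all }z,\\
\varphi(z)&\le\log\rho_n(r)+2&&\text{for }r\ge0,\ |z-r|\le\epsilon.
\end{aligned}$$

*Step 3: an entire function.* Take a smooth $\psi:\mathbb C\to[0,1]$ that equals one for $|z|\le\epsilon^2$, vanishes for $|z|\ge2\epsilon^2$, and has $|\nabla\psi|\le C\epsilon^{-2}$. Apply (A.2) to $a=z^{-1}\partial\psi/\partial\bar z$. The right-hand side is at most $C\epsilon^{-4}e^{-2v(0)}$, and the solution $h$ is holomorphic near zero. Hence $F=e^{v(0)}(\psi-zh)$ is entire, $F(0)=e^{v(0)}$, and
$$\int|F|^2e^{-2\varphi}(1+|z|^2)^{-3}\le C\epsilon^{-4}.$$
The mean value inequality for $|F|^2$ on the disc of radius $\epsilon/(1+|z|)$ around $z$ yields
$$|F(z)|\le C\epsilon^{-3}(1+|z|)^4e^{(1-2\epsilon)y^2/2},\qquad |F(x)|\le C\epsilon^{-3}(1+x)^4\rho_n(x)\quad(x\ge0).$$

*Step 4: deconvolution.* Let $G(z)=F(z)e^{-\epsilon z^2/2}$. Then
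$$|G(z)|\phi(y)\le C\epsilon^{-3}(1+|z|)^4e^{-\epsilon|z|^2/2},\qquad (1+x)^2|G(x)|\le C\epsilon^{-6}\rho_n(x)\quad(x\ge0).$$
Thus $\nu_0(x)=\int G(x+iy)\phi(y)dy$ has $\|\nu_0\|_1\le C\epsilon^{-6}$. Shifting the contour shows that $\int e^{-i\xi x}G(x+iy)dx=e^{-\xi y}\hat G(\xi)$. By Fubini's theorem $\hat\nu_0(\xi)=e^{\xi^2/2}\hat G(\xi)$, so $\phi*\nu_0=G$ on $\mathbb R$. Take $\nu=c\,\epsilon^6\operatorname{Re}\nu_0$ with $c$ small enough. ∎

### A.3. Proof of Theorem 1

(a) Let $g$ be as in Lemma A.1, and put $G(z)=\int_0^1g(z+t)dt$. Then $G\in\mathcal E$ and $|G(x)|\le\rho(x)$ for $x\ge0$. For $a>0$ define $F_a(z)=G(z)e^{z^2/2+az}$. We have
$$|F_a(z)|\le e^{x^2/2+ax}.$$
By the condition on $\rho$, $|F_a|$ is also bounded on $[0,\infty)$ by some $K_a$.

Fix $\delta>0$ and an angle $\theta<\pi/2$ with $2\delta\tan\theta\ge1$. On the ray $\arg z=\theta$,
$$|F_a(z)e^{i\delta z^2}|\le e^{x^2/2+ax-2\delta x^2\tan\theta}\le e^{a^2/2}.$$
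The function $F_a(z)e^{i\delta z^2}$ has order at most two, and the sector $0\le\arg z\le\theta$ has opening less than $\pi/2$. By the Phragmén–Lindelöf principle, the function is bounded in this sector by $\max\{K_a,e^{a^2/2}\}$.

Let $\theta\uparrow\pi/2$ and then $\delta\downarrow0$. This shows that $F_a$ is bounded in the first quadrant and, by conjugate symmetry, in the right half-plane. Since $|F_a|\le1$ on the imaginary axis, $|F_a|\le1$ in the whole half-plane.

Letting $a\to\infty$ gives $G(x)=0$ for $x>0$, so $G\equiv0$. Then $g$ is periodic and integrable, and hence zero. As $h$ was arbitrary, the laws of $(X^*,Y(1))$ agree. The same argument applies to $Y(0)$.

(b) We may take $a\ge1$. Since $\rho$ is nonincreasing, there is $\gamma\in(0,1/3]$ with $\gamma\phi(r+a)\le\rho(r)$ for all $r\ge0$. Let $U=a$ with probability $\gamma$ and $U=0$ otherwise, so that $f^*(0)\ge1/4$. Units of type $a$ move to zero whenever $X^*<0$, and no other units move. Then
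$$P(D\ge r)=\gamma P(Z\ge r+a)\le\gamma\phi(r+a)\le\rho(r).$$
Set all potential outcomes to zero, except that $Y(0)$ for type $a$ is zero in one population and one in the other. This outcome is never observed, and type $a$ has positive probability given $X^*=0$. ∎

### A.4. Proof of Theorem 2

*Upper bound.* Let $\beta\ge1$. Apply Lemma A.1 with $S=Y(1)-m_1$, where $m_1$ belongs to the first distribution. Then $4|g(0)|\ge\underline f\,|m_1-\tilde m_1|$. By Lemma A.2,
$$|g(x)|\le C(1+\beta x)^2e^{-\beta x}\qquad(x\ge0).$$
On the strip $0\le\operatorname{Re}t\le1$ define
$$z(t)=\frac\beta6-\frac{\beta t^2}2,\qquad A(t)=\frac{g(z(t))\exp\{\beta z(t)+\beta^2t^3/3\}}{(z(t)+\beta)^2}.$$
Since $\operatorname{Re}z(t)\ge-\beta/3$, the function $A$ is holomorphic on the strip. It satisfies $\log|A(t)|\le C\beta^2(1+|t|^2)$ there.

On $\operatorname{Re}t=0$, the point $z(t)$ is real and positive and $t^3$ is imaginary, so $|A|\le C\beta^2$. At $t=1+iu$,
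$$\frac{(\operatorname{Im}z)^2}2+\beta\operatorname{Re}z+\frac{\beta^2}3\operatorname{Re}t^3=\frac{\beta^2u^2}2+\Big(\frac{\beta^2u^2}2-\frac{\beta^2}3\Big)+\Big(\frac{\beta^2}3-\beta^2u^2\Big)=0,$$
so $|A|\le C$. The Phragmén–Lindelöf principle gives $|A|\le C\beta^2$ on the whole strip.

At $t=1/\sqrt3$ we have $z(t)=0$, and therefore
$$|g(0)|\le C\beta^4e^{-\beta^2/(9\sqrt3)}.$$
The same argument bounds $|m_0-\tilde m_0|$.

*Lower bound.* We use an exponentially damped Airy function, whose Fourier transform is known to have Gaussian modulus (Siviloglou and Christodoulides, 2007). Put $\theta=1+\beta^{-2}$, $b=\theta\beta$, and
$$g(x)=e^{-\beta x}\operatorname{Ai}\big((2b)^{1/3}(b/6-x/\theta)\big).$$
The identity $\int e^{pu}\operatorname{Ai}(u)du=e^{p^3/3}$, valid for $\operatorname{Re}p>0$, gives
$$\hat g(\xi)=\theta(2b)^{-1/3}\exp\Big\{-\frac{\theta^2\xi^2}2+i\Big(\frac{b\theta\xi}3-\frac{\theta^3\xi^3}{6b}\Big)\Big\}.$$
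Thus $g=\phi*\nu$ for the real function $\nu$ with $\hat\nu(\xi)=e^{\xi^2/2}\hat g(\xi)$. As $\theta^2-1\ge\beta^{-2}$,
$$\|\nu\|_1\le C(\|\hat\nu\|_2+\|\hat\nu'\|_2)\le C\beta^C.$$

We have $|g(x)|\le e^{-\beta x}$ because $|\operatorname{Ai}|\le1$ on $\mathbb R$. The expansion $\log\operatorname{Ai}(u)=-\frac23u^{3/2}+O(\log u)$ gives $\log g(0)=-\beta^2/(9\sqrt3)+O(\log\beta)$. Now apply Lemma A.3 to $\nu/\max\{1,\|\nu\|_1\}$ with $I=(0,\infty)$ and $\gamma=1/12$. The divergence is zero, so the pair is observationally equivalent. ∎

### A.5. Proof of Theorem 3

*Coverage.* Write $\eta=\eta(w)$. For $t>0$, the set $\{r\ge0:\rho_n(r)<1/t\}$ is empty or a half-line. By Assumption 2, it contains $D$ with probability at most $1/t$. Hence
$$\mathbb E\big[1/\rho_n(D);\,D\ge0\big]\le\int_0^{\sqrt n}\min\{1,1/t\}\,dt=1+\tfrac12\log n. \tag{A.3}$$

Consider $T_i=W_i^+(Y_i-m_1)$. If it is computed from the natural data, its mean is at most $\eta$ in absolute value. This follows from (4.1) with $S=Y(1)-m_1$, for which $g_S(0)=0$. For an affected unit, passing to the observed data changes $T_i$ by at most $2\eta/\rho_n(D_i)$. By (A.3),
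$$|\mathbb ET_i|\le\eta(3+\log n).$$
Also $|T_i|\le\eta\sqrt n$. By Hoeffding's inequality, the sample mean $\bar T$ satisfies $|\bar T|\le B_n$ with probability at least $1-\alpha/2$. The same holds for $W_i^-(Y_i-m_0)$. When both bounds hold, $\tau^*\in C_n$.

*Error and length.* The standard deviation of $\bar T$ is at most $\eta$, so $\mathbb E|\bar T|\le\eta(4+\log n)$. The same argument with $S=1$ gives $\mathbb E|\hat f_\pm-f^*(0)|\le\eta(4+\log n)$.

By Markov's inequality, the event $\min\{\hat f_+,\hat f_-\}<\underline f/2$ has probability at most $C\eta\log n$. On this event the error and the length are at most 2. Off it, both denominators are at least $\underline f/2$. The expected error and length are therefore at most $C\eta\log n$.

*The value of the convex problem.* It remains to show that $\inf\eta\le C\Lambda(\rho_n)\log^2n$. Regard the complex-valued functions in $L^1((2\pi)^{-1}e^{-\xi^2/2}d\xi)$ as a real Banach space. In this space the set
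$$\mathcal K=\{\hat w+k:\ w\text{ is a weight function},\ |w|\le1/\rho_n,\ \|k\|\le1\}$$
is convex and has nonempty interior. If $0<t<\inf\eta$, the constant function $1/t$ is not in $\mathcal K$. By the Hahn–Banach theorem, there is a nonzero $b\in L^\infty$ for which the function $g$ in (A.1) satisfies
$$\frac{g(0)}t\ge\|b\|_\infty+\int_{\{x\ge0:\,\rho(x)<1\}}\frac{|g(x)|}{\rho_n(x)}\,dx.$$
Scale $b$ so that the right-hand side equals one. Then $g\in\mathcal E$ and $g(0)\ge t$.

If $\rho(x)<1$, monotonicity gives $\int_x^{x+1}|g|\le\rho_n(x)$, and Lemma A.2 gives $|g(x)|\le C\rho_n(x)\log^2n$. If $\rho(x)=1$, this bound is immediate. Thus $\log\{|g|/(C\log^2n)\}$ is admissible for $\rho_n$, and $t\le C\Lambda(\rho_n)\log^2n$. This proves (a).

*Lower bound.* Apply Lemma A.3 to the function from Lemma A.4, with $I=\{x>0:\rho(x)\ge n^{-1/2}\}$. On $I$ we have $|g(x)|\le\rho(x)/(1+x)^2$, so the tail condition holds. At the other positive $x$ we have $|g(x)|\le n^{-1/2}/(1+x)^2$, so the divergence is at most $C\gamma^2/n$.

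Choose $\gamma$, depending only on $\alpha$, so that the laws of the two samples are within $(1-2\alpha)/2$ in total variation. The two effects differ by some $\delta\ge c\Lambda(\rho_n)(\log n)^{-12}$. The two mean absolute errors of any estimator then sum to at least $\delta/2$. Any interval with the required coverage contains both effects with $P_+$-probability at least $(1-2\alpha)/2$. This proves (b). ∎

### A.6. Proof of Theorem 4

The case $s\ge1$ follows from Theorem 1(b). Let $s<1$ and $H=\sqrt{\log n}$. The map $v\mapsto H^{-2}v(H\,\cdot)$ is a bijection from the functions admissible for $\rho_n$ to the subharmonic functions with
$$v(z)\le y^2/2,\qquad v(x)\le-\tfrac12\min\{x^2/s^2,1\}\quad(x\ge0). \tag{A.4}$$
Hence $\Lambda(\rho_n)=n^{-\kappa(s)}$, where $-\kappa(s)$ is the supremum of $v(0)$ under (A.4).

The function $-\operatorname{Re}\{(z+1-s)^2\}/2$ satisfies (A.4), because $x+1-s\ge\min\{x/s,1\}$ for $x\ge0$. This gives $\kappa(s)\le(1-s)^2/2$. Dropping the second constraint on $[0,s)$ and applying Proposition 1 gives $\kappa(s)\ge\kappa_0(s)$, and with it the stated lower bound.

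It remains to show that $\kappa(s)>0$ for every $s<1$. Put $a=s^{-2}-1>0$ and $u=v+\operatorname{Re}(z^2)/2$. Then $u\le x^2/2$ everywhere, and $u(x)\le-ax^2/2$ on $[0,s]$. On the quarter disc $\{re^{i\theta}:r\le s,\ 0\le\theta\le\pi/2\}$ define
$$h=\frac a\pi r^2\Big[\sin2\theta\,\log\frac rs-\Big(\frac\pi2-\theta\Big)\cos2\theta\Big]+\frac{1+a}2\Big[\frac{r^4}{s^2}\cos4\theta+2r^2\sin2\theta\Big].$$
The first term is $(a/\pi)\operatorname{Im}\{z^2\log(z/(is))\}$, so $h$ is harmonic inside and continuous up to the boundary. On the three parts of the boundary:

- for $\theta=0$, we have $h\ge-ar^2/2$;
- for $\theta=\pi/2$, we have $h\ge0$;
- for $r=s$, we have $h\ge s^2/2$, because $\cos4\theta+2\sin2\theta\ge1$.

Thus $u\le h$ on the quarter disc. The reflected bound holds in the fourth quadrant. Using $u\le x^2/2$ on the left half of the circle, the mean value inequality gives, for $0<r\le s$,
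$$2\pi v(0)\le2\int_0^{\pi/2}h(re^{i\theta})\,d\theta+\frac{\pi r^2}4=r^2\Big[\frac{2a}\pi\log\frac rs-\frac a\pi+2(1+a)+\frac\pi4\Big].$$
The right-hand side does not depend on $v$ and is negative for small $r$. ∎

### A.7. Proof of Proposition 1

Replace $v$ by $H^{-2}v(d+H\,\cdot)$ and put $\delta=d/H$. We must maximize $v(-\delta)$ over subharmonic $v$ with $v\le y^2/2$ on $\mathbb C$ and $v\le-1/2$ on $[0,\infty)$. We construct the largest such function by the classical hodograph method.

*A conformal map.* Extend $\Psi$ analytically to $\operatorname{Re}p>0$. Its boundary values satisfy $\operatorname{Re}\Psi(it)=\min\{t^2,1\}/2$. On the open first quadrant let
$$\zeta(p)=-\Psi'(p)=-\frac2\pi\int_0^1\frac{t^2}{p^2+t^2}\,dt=\frac2\pi\{p\arctan(1/p)-1\}.$$
This function has positive imaginary part. It extends continuously to the boundary as a map into the Riemann sphere, with $\zeta(i)=\infty$ and $\zeta(\infty)=0$. Its boundary values are as follows.

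- On the positive real axis, $\zeta$ increases from $-2/\pi$ to $0$.
- For $0<t<1$, $\zeta(it)=\frac2\pi(t\operatorname{artanh}t-1)+it$.
- For $t>1$, $\zeta(it)=\frac2\pi(t\operatorname{artanh}(1/t)-1)$ decreases from $\infty$ to $0$.

The boundary of the quadrant is thus mapped bijectively onto the boundary of
$$\Omega=\{x+iy:\ 0<y<1,\ x>\tfrac2\pi(y\operatorname{artanh}y-1)\}.$$
By the argument principle applied to $1/(\zeta+i)$, the map $\zeta$ is conformal from the quadrant onto $\Omega$.

*The extremal function.* Define $V$ on the closure of $\Omega$ by
$$V(\zeta(p))=-\operatorname{Re}\{p\,\zeta(p)+\Psi(p)\}.$$
Set $V=y^2/2$ on the rest of the closed upper half-plane, and put $V(\bar z)=V(z)$. In $\Omega$, the function $V$ is harmonic with gradient $(-\operatorname{Re}p,\operatorname{Im}p)$.

On the curved boundary $p=iy$, so $V$ and its gradient agree with those of $y^2/2$. On $(-2/\pi,0)$ the vertical derivative vanishes, and on $[0,\infty)$ we have $V=-1/2$. Hence $V$ is continuous. Off $[0,\infty)$ it is continuously differentiable with piecewise Laplacian 0 or 1, and so it is subharmonic there.

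The signs of the partial derivatives give $-1/2\le V\le y^2/2$. Every point of $[0,\infty)$ is therefore a global minimum, where the mean value inequality holds trivially. So $V$ is subharmonic on $\mathbb C$ and satisfies both constraints.

Let $v$ be any competitor. On the union of $\Omega$, its reflection and $(-2/\pi,0)$, the function $v-V$ is subharmonic and at most one. Its upper limit is nonpositive at every finite boundary point. The extended maximum principle gives $v\le V$ there, and elsewhere $v\le V$ by the constraints.

*The value.* On $[0,\infty)$ the function $\Psi$ is strictly concave, with $\Psi(0)=0$, $\Psi'(0)=2/\pi$ and $\Psi(\infty)=1/2$. If $0<\delta<2/\pi$ and $\Psi'(p)=\delta$, then
$$V(-\delta)=p\delta-\Psi(p)=-\kappa_0(\delta)<0.$$
For $\delta\ge2/\pi$ both $V(-\delta)$ and $\kappa_0(\delta)$ are zero, and $V(0)=-\kappa_0(0)=-1/2$.

Finally, $\Psi(p)=\frac12-\frac2\pi\int_0^1t\arctan(t/p)dt$ implies
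$$0\le\Psi(p)-\frac12+\frac2{3\pi p}\le\frac2{15\pi p^3}.$$
The left inequality gives the lower bound on $\kappa_0$. The maximizer is of order $\delta^{-1/2}$ as $\delta\downarrow0$, so the right inequality gives the remainder $O(\delta^{3/2})$. ∎

### A.8. Proof of Theorem 5

*Upper bound.* We have $|1-p+pe^{i\xi}|^2=1-2p(1-p)(1-\cos\xi)$. Assumption 3 therefore gives
$$|\mathbb E(Se^{i\xi X^*})|\le e^{-\lambda(1-\cos\xi)}$$
for every function $S$ of the potential outcomes with $|S|\le1$. The right-hand side is the modulus of the Poisson generating function on the unit circle. Following the factorization method of linear prediction (Wiener, 1949), define summable weights by
$$\sum_{x\ge0}w(x)z^x=1-e^{\lambda(1-z)}\sum_{j<d}\pi_jz^j,$$
and set $w(x)=0$ for $x<0$. Since $e^{\lambda(1-z)}\sum_{j\ge0}\pi_jz^j=1$, we have $w(x)=0$ for all $x<d$. Fourier inversion and the Cauchy–Schwarz inequality give
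$$\big|\mathbb E(Sw(X^*))-\mathbb E(S\mathbf 1\{X^*=0\})\big|\le\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_{j<d}\pi_je^{ij\xi}\Big|d\xi\le\Big(\sum_{j<d}\pi_j^2\Big)^{1/2}=:\eta.$$

Take an observationally equivalent pair and let $S=Y(1)-m_1$. Under both distributions $Sw(X^*)=(Y-m_1)w(X)$, so this variable has the same mean under both. That mean is within $\eta$ of zero and within $\eta$ of $\tilde P(X^*=0)(\tilde m_1-m_1)$. Thus $|m_1-\tilde m_1|\le2\eta/q$. Reflection gives the same bound for $m_0$.

If $d\le\lambda$, then $\pi_{j-1}/\pi_j\le(d-1)/\lambda<1$ for $1\le j<d$. Hence $\eta^2\le\pi_{d-1}^2/\{1-(d-1)^2/\lambda^2\}$, which proves the upper bound.

*Lower bounds.* Let $N$ be binomial with variance $\lambda$, with a number of trials tending to infinity and a success probability tending to zero. Then $P(N=j)\to\pi_j$. Take $c_0=\lfloor\lambda\rfloor$. By adding $c_0+1$ items with success probability zero or one, we can create a type $k$ with $X^*=N-k$ for each $k\in\{-1,\dots,c_0\}$.

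If $k\le d-1$, all units of type $k$ with $X^*<0$ can move to zero while keeping $D<d$. Their outcome $Y(0)$ is then never observed. Changing it from zero to one changes $\tau^*$ by the share of this type among units with $X^*=0$.

If $d>\lambda$, use a population consisting of type $c_0$ alone. If $d\le\lambda$ and $\pi_{d-1}>q$, use type $d-1$ alone. In both cases $P(X^*=0)\ge q$ for long tests, and $\Delta_{\rm test}\ge1$.

In the remaining case, $d\le\lambda$ and $\pi_{d-1}\le q\le\pi_{c_0}/2$. Give type $d-1$ probability one half. For long tests, the other half can be divided between types $c_0$ and $-1$ so that $P(X^*=0)=q$. The share of type $d-1$ at the cutoff then tends to $\pi_{d-1}/(2q)$. ∎
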